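# The Best Accuracy of Lagrangian Feedbacks in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kryazhimskii solved convex programs with linear equality constraints by means of the state-over-time ratios of a control system. On a normalized problem, $k$ steps of his half-space shifting feedback give a ratio whose discrepancy is at most $1/\sqrt k$ and whose objective value does not exceed the optimal one. His simpler $\alpha$-shifting feedback only minimizes Lagrangians. It exceeds the optimal value by at most $\epsilon$, with discrepancy at most $\sqrt{k+k/\epsilon}\,/k$. We find how far the latter estimate can be improved.

Consider all deterministic feedbacks with memory that are given $k$ and $\epsilon$, use Lagrangian minimizers as controls, and have no other access to the control set. The least final discrepancy they can guarantee uniformly in the dimensions is asymptotically $\sqrt{k+m^2}\,/k$, where $m$ is the largest number in $[1,k]$ with $m^m\le1/\epsilon$. In particular, for fixed $C>1$, the least excess compatible with discrepancy $C/\sqrt k$ is $k^{-(\sqrt{C^2-1}/2+o(1))\sqrt k}$. If the multiplier depends only on time and on the accumulated discrepancy, and the latter is to obey the same bound at all steps, then for $\epsilon\le k^{-2}$ the optimal order is $\min\{1,\sqrt{\ln(1/\epsilon)/k}\}$. All lower bounds are proved for linear programs.

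**Key words:** convex programming, feedback control, Lagrangian relaxation, lower complexity bounds.

**AMS subject classification:** 90C25, 90C60, 93B52.

## 1 Approach

### 1.1 Problem: Setting and Assumptions

Following Kryazhimskii [1], consider the problem

$$\text{minimize } J(x),\quad x\in M,\quad Fx=b. \tag{1.1}$$

The function $J$ is convex on $\mathbf R^n$, the set $M\subset\mathbf R^n$ is convex and compact, and $F$ is an $r\times n$ matrix. The problem is assumed feasible. Its optimal value is $J^0$, and $J_*$ is the minimum of $J$ over $M$. Norms are euclidean. Throughout, the problem is scaled so that

$$|Fu-b|\le1,\qquad J(u)-J_*\le1\qquad(u\in M). \tag{1.2}$$

In [1], solutions are approximated by the ratios $x(t)/t$ of the system $\dot x=u$, $x(0)=0$, whose control $u\in M$ is updated at equal time intervals. We take these intervals to be of unit length. If $u_1,u_2,\dots$ are the successive controls, put

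$$x_j=u_1+\dots+u_j,\qquad w_j=Fu_j-b,\qquad z_j=w_1+\dots+w_j .$$

Thus the ratio $x_j/j$ has discrepancy $|z_j|/j$. Fix the number of steps $k$. A feedback is said to *guarantee* $(\epsilon,\rho)$ if, for every problem (1.1), (1.2),

$$J(x_k/k)\le J^0+\epsilon,\qquad |z_k|\le\rho . \tag{1.3}$$

### 1.2 Price Feedbacks

Call a vector $\lambda\in\mathbf R^r$ a *price*. For every price fix a *response*

$$u(\lambda)\in\operatorname{argmin}\{J(u)+\lambda^T(Fu-b)\ :\ u\in M\}. \tag{1.4}$$

A *price feedback* is a deterministic rule that chooses $\lambda_j$ as a function of $u_1,\dots,u_{j-1}$ and applies the control $u_j=u(\lambda_j)$. The rule may depend on $k,\epsilon,J,F,b$, but not on $M$. Its guarantee must hold for every selection (1.4). Comparing a response with a solution of (1.1) gives

$$J(u_j)+\lambda_j^Tw_j\le J^0. \tag{1.5}$$

A price feedback is *positional* if $\lambda_{j+1}=\Psi(j,z_j)$ for some function $\Psi$. No regularity of $\Psi$ is required.

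**Remark 1.1** We take the auxiliary sets $Q(t,x)$ of [1] equal to $M$, as is done in Examples 2.1 and 2.2 there. Then $\alpha$-shifting is the positional feedback $\lambda_{j+1}=2z_j/\alpha$. By [1, Lemmas 2.2, 2.3],

$$|z_k|^2+\alpha k\,(J(x_k/k)-J^0)\le k .$$

For $\alpha=1/\epsilon$ it therefore guarantees $(\epsilon,\sqrt{k+k/\epsilon})$.

Half-space shifting minimizes $J$ over $\{u\in M: z_j^T(Fu-b)\le0\}$. It is not a price feedback. It guarantees $(0,\sqrt k)$ by [1, Lemma 2.4].

### 1.3 Outline of the Results

For $0<\epsilon\le1$, let $\rho^0(k,\epsilon)$ be the infimum of all $\rho$ such that some price feedback guarantees $(\epsilon,\rho)$. Introduce

$$m=\max\{s\in[1,k]: s^s\le1/\epsilon\},\qquad Z=\sqrt{k+m^2},\qquad \ell=\ln k,\qquad \omega=\frac{\ln\ell}{\ell}. \tag{1.6}$$

For small $\epsilon$ and $m<k$, we have $m\sim\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. All constants in $O(\cdot)$ below are absolute, and "$k$ is large" means that $k$ exceeds an absolute constant. The main result (Theorem 4.1) is

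$$\rho^0(k,\epsilon)=(1+O(\omega))\,Z .$$

Hence the term $k/\epsilon$ in Remark 1.1 can be replaced by $m^2$, and asymptotically no further gain is possible.

The term $m^2$ arises because every tried price leaves its response in the state. A price that is too low adds to the discrepancy, and one that is too high adds to the objective. We show that (1.3) allows the price to grow by a factor of only about $\rho$ per step, so that about $m$ steps are needed to get from $\epsilon$ to $1$.

Half-space shifting was developed into constraint aggregation by Ermoliev, Kryazhimskii and Ruszczyński [2]. The $\alpha$-shifting feedback is a dual subgradient method with primal averaging. For such methods, both errors are usually estimated by $k^{-1/2}$, up to logarithms and assuming that a Lagrange multiplier exists (see Nedić and Ozdaglar [3], and Prakhya, Wang and Yurtsever [4]).

The best earlier guarantee of the form (1.3) known to us follows from unconstrained online learning (Streeter and McMahan [5], McMahan and Orabona [6]). It has $\rho$ of order $\sqrt{k\ln(1/\epsilon)}$; see Remark 2.1. A factor of this kind is unavoidable for regret against arbitrary sequences [5]. We show that it persists on fixed linear programs for positional feedbacks that keep $|z_j|\le\rho$ throughout, and that general price feedbacks remove it.

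In the related problem of tuning a subgradient step, Carmon and Hinder [7] lose only a doubly logarithmic factor. Their bisection discards its trial runs, which a state-over-time ratio cannot do.

Section 2 gives the lower bounds, Section 3 constructs the feedback, and Section 4 combines them.

## 2 Lower Bounds

All problems in this section have the form

$$u=(w,c)\in\mathbf R^r\times\mathbf R,\qquad J(u)=c,\qquad Fu=w,\qquad b=0. \tag{2.1}$$

The set $M$ is a polytope, and responses are selected among its listed vertices. For given $r$, only $M$ varies.

### 2.1 Positional Feedbacks

**Theorem 2.1** *Let $0<2k\epsilon<1$, $\rho\le k/4$ and $D\ge1$. Suppose that, on problems with $r=1$, a positional feedback guarantees $(\epsilon,\rho)$ and keeps $|z_j|\le D$ for all $j\le k$. Then*

$$(\rho+1)\,D\ge\frac k{56}\,\ln\frac1{2k\epsilon}. \tag{2.2}$$

**Proof.** There are at most $3kD$ integer pairs $(j,z)$ with $0\le j<k$ and $|z|\le D$. Divide $[k\epsilon,1/2]$ into $\lceil6D\rceil\le7D$ intervals with equal ratios of endpoints. One of them, $[\kappa,\kappa']$, contains $\Psi(j,z)$ in its interior for at most $k/2$ of these pairs.

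Let $M$ be the triangle with vertices

$$(1,0),\qquad(0,\kappa),\qquad(-1,\kappa+\kappa').$$

Then $J^0\le\kappa$. The values of the Lagrangian at the vertices are $\lambda$, $\kappa$ and $\kappa+\kappa'-\lambda$. We may therefore select the second vertex only when $\kappa<\lambda<\kappa'$.

Let the three vertices be applied $k_1,k_2,k_3$ times. All $z_j$ are integers, so $k_2\le k/2$. Also $k_1-k_3\le\rho\le k/4$, whence $k_3\ge k/8$. By (1.3),

$$k\epsilon\ge k_3\kappa'-k_1\kappa\ge\kappa\left[\frac k8\left(\frac{\kappa'}\kappa-1\right)-\rho\right].$$

Since $\kappa\ge k\epsilon$, the bracket is at most $1$. It remains to note that $\kappa'/\kappa-1\ge\ln(\kappa'/\kappa)\ge(7D)^{-1}\ln(1/(2k\epsilon))$. □

**Remark 2.1** The exponential potentials of online learning (cf. [5, 6]) give a matching feedback. Suppose that $\gamma=\sqrt{\ln(4/\epsilon)/k}\le1/2$. Put $\Lambda(z)=\cosh(\gamma|z|)$ and

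$$\lambda_{j+1}=k\epsilon\,(1+\gamma^2)^{-j-1}\,\nabla\Lambda(z_j).$$

The Hessian of $\Lambda$ has norm at most $\gamma^2\Lambda$. Hence $\Lambda(z+w)\le(1+\gamma^2)\Lambda(z)+\nabla\Lambda(z)^Tw$ for $|w|\le1$. By (1.5) and induction,

$$k\epsilon\,(1+\gamma^2)^{-j}\Lambda(z_j)+\sum_{i\le j}(J(u_i)-J^0)\le k\epsilon .$$

This yields $J(x_k/k)\le J^0+\epsilon$. It also yields $e^{\gamma|z_j|}\le4e^{\gamma^2k}/\epsilon$, that is, $|z_j|\le2\sqrt{k\ln(4/\epsilon)}$ for all $j\le k$. If $\gamma>1/2$, the zero price gives the same estimates.

Taking $D=\max\{\rho,1\}$ and $D=k$ in Theorem 2.1, we obtain the following.

**Corollary 2.1** *Let $k$ be large and $0<\epsilon\le k^{-2}$.*

*1) The least $\rho$ for which a positional feedback guarantees $(\epsilon,\rho)$ and keeps $|z_j|\le\rho$ for all $j\le k$ is of order $\min\{k,\sqrt{k\ln(1/\epsilon)}\}$.*

*2) Without any restriction on the intermediate states, a positional feedback still needs $\rho$ of order at least $\min\{k,\ln(1/\epsilon)\}$.*

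### 2.2 Feedbacks with Memory

Fix $r$, a unit vector $e\in\mathbf R^r$, and a price feedback that guarantees $(\epsilon,\rho)$, $\epsilon>0$, on the problems (2.1). Let $\lambda_1,\dots,\lambda_k$ be the prices it chooses as long as all responses equal $(e,0)$. Put

$$\sigma(\lambda)=|\lambda|+\lambda^Te,\qquad P_j=k\epsilon\,(4\rho+12)^j .$$

If $|w|\le1$ and $c>\sigma(\lambda)$, then $c+\lambda^Tw>\lambda^Te$. Thus $(e,0)$ is the only possible response to $\lambda$ when all other vertices of $M$ have $c>\sigma(\lambda)$.

**Lemma 2.1** *If $1\le j\le k$ and $P_j<1$, then $\sigma(\lambda_j)\le P_j$.*

**Proof.** Take the least $j$ for which this fails. Put $\kappa=2P_{j-1}$ and $v=-\lambda_j/|\lambda_j|$. Let $M$ be the convex hull of

$$(e,0),\qquad(0,\kappa),\qquad(v,(\rho+3)\kappa).$$

Since $(\rho+3)\kappa=P_j/2<1$, condition (1.2) holds. Clearly, $J^0\le\kappa$.

For $i<j$ we have $\sigma(\lambda_i)<\kappa$. So the first $j-1$ responses are $(e,0)$, and the next price is indeed $\lambda_j$. At this price the third point has Lagrangian value $P_j/2-|\lambda_j|$. This value is negative, because $|\lambda_j|\ge\sigma(\lambda_j)/2>P_j/2$. It is less than $\lambda_j^Te$, because $\sigma(\lambda_j)>P_j/2$. Hence the third point is the response.

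Let the three points be applied $k_1,k_2,k_3$ times. We have shown that $k_3\ge1$. Moreover, $k_1-k_3\le|k_1e+k_3v|\le\rho$. Therefore

$$k\,(J(x_k/k)-J^0)\ge\kappa\,[(\rho+2)k_3-k_1]\ge\kappa\,[(\rho+1)k_3-\rho]\ge\kappa>k\epsilon .$$

This contradicts (1.3). □

**Theorem 2.2** *Let a price feedback guarantee $(\epsilon,\rho)$, $\epsilon>0$. Let $p\in\{0,\dots,k\}$ be such that $p=0$ or $k\epsilon(4\rho+12)^p<1$. Then*

$$\rho\ge p,\qquad \rho^2\ge k+p^2-p-1 . \tag{2.3}$$

*The first inequality needs the guarantee only for $r=1$, and the second only for $r=k^2+1$.*

**Proof.** For $r=1$, let $M$ be the segment joining $(e,0)$ and $(0,1)$. By Lemma 2.1, the first $p$ responses are $(e,0)$. Later responses cannot decrease $e^Tz_j$, so $\rho\ge p$.

For $r=k^2+1$, complete $e$ to an orthonormal basis by $f_1,\dots,f_{k^2}$, and put $g_i=f_i-k^{-2}\sum_lf_l$. Let $M$ be the convex hull of $(e,0)$ and all $(g_i,1)$. It contains the feasible point $(0,1)$.

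By Lemma 2.1, the vertex $(e,0)$ is applied $p'\ge p$ times. Let $(g_i,1)$ be applied $n_i$ times. Then

$$|z_k|^2=p'^2+\sum_in_i^2-\frac{(k-p')^2}{k^2}\ge p'^2+(k-p')-1\ge k+p^2-p-1 .\qquad\Box$$

**Remark 2.2** The simplex is the usual source of lower bounds for conditional gradient methods (Jaggi [8]). Mishchenko and Defazio [9] obtain a lower bound for subgradient methods by assuming that the iterates grow at most exponentially. In Lemma 2.1 the growth restriction is derived from the guarantee itself.

## 3 Mixed $\alpha$-Shifting

### 3.1 Notations

We construct a price feedback that guarantees $(\epsilon,(1+O(\omega))Z)$ for large $k$. If $m=k$, the zero price does this. In what follows $m<k$, so that

$$\ln(1/\epsilon)=m\ln m,\qquad \sqrt k\le Z\le2k .$$

Fix the parameters

$$\eta=Z^{-1/4},\quad \beta=Z^{-7/4},\quad T=\Big\lfloor\frac k{1+\eta}\Big\rfloor,\quad N=\lceil\ell^4\rceil,\quad B=\frac Z{\ell^8},\quad N_0=\lceil4BN^{3/2}\rceil+1 .$$

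The first price is zero, so $J_*=J(u_1)$ becomes known. Put

$$c_j=J(u_j)-J_*\ge0,\qquad d_j=c_j+\lambda_j^Tw_j,\qquad \tau_j=\max\{\epsilon,d_1,\dots,d_j\}.$$

By (1.4) and (1.5),

$$d_j\le J(u)-J_*+\lambda_j^T(Fu-b)\qquad(u\in M), \tag{3.1}$$

$$\epsilon\le\tau_j\le\max\{\epsilon,J^0-J_*\}\le1 . \tag{3.2}$$

It is thus sufficient to keep the final mean of the $c_j$ at or below the observed level $\tau_T$.

The feedback has three stages. The first raises the price at nearly the rate allowed by Lemma 2.1. The second lasts until step $T$ and runs $\alpha$-shifting for all $\alpha$ at once. The third repeats some of the earlier controls.

### 3.2 Raising the Price

Apply the zero price $N_0$ times. Then set $y=0\in\mathbf R^r$ and proceed by the following rule of perceptron type (cf. Novikoff [10]). At step $j$ use the price

$$\lambda_j=B\,\tau_{j-1}\,y .$$

If $y^Tw_j\ge1$, call the step a *success* and keep $y$. Otherwise call it a *failure* and replace $y$ by $y+w_j$. The stage ends at the $N$-th failure or at step $T$, whichever comes first. Denote its last step by $j_0$. Note that $N_0=O(Z/\ell^2)$, so $N_0<T$ for large $k$.

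**Lemma 3.1** *It holds that*

$$j_0\le m+O(\omega Z),\qquad \sum_{i\le j_0}\Big(\frac{c_i}{\tau_{j_0}}-1\Big)\le-1 . \tag{3.3}$$

*If $j_0<T$, then, whatever the later prices are,*

$$d_j\le Z\tau_{j_0}+2\ell^{-2}|\lambda_j|\qquad(j>j_0). \tag{3.4}$$

**Proof.** At a success, $\tau_j\ge d_j\ge c_j+B\tau_{j-1}$. By (3.2), the number of successes is therefore at most

$$\frac{\ln(1/\epsilon)}{\ln B}\le\frac{m\ln Z}{\ln Z-8\ln\ell}=m\,(1+O(\omega)).$$

Adding $N_0+N=O(\omega Z)$ gives the first estimate in (3.3).

A failure increases $|y|^2$ by at most $3$, so $|y|\le\sqrt{3N}$ throughout. Taking $u=u_1$ in (3.1), we get

$$c_j\le2|\lambda_j|\le4B\sqrt N\,\tau_{j_0}\qquad(j\le j_0).$$

In the sum in (3.3), the initial steps contribute $-N_0$. The successes contribute nonpositive terms, since $c_j\le\tau_j$ for them. The failures contribute at most $4BN^{3/2}$ in total. This proves the second estimate.

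If $j_0<T$, there were $N$ failures. The mean $u$ of their controls satisfies $|Fu-b|\le\sqrt{3/N}\le2\ell^{-2}$. By convexity, $J(u)-J_*\le4B\sqrt N\tau_{j_0}\le Z\tau_{j_0}$. Substituting this $u$ in (3.1) gives (3.4). □

### 3.3 Mixing over $\alpha$

The last $k-T$ steps will allow us to increase slightly the weights of past controls. For $j_0\le j\le T$ and weights $\nu\in[1,1+\eta]^j$, put

$$z(\nu)=\sum_{i\le j}\nu_iw_i,\qquad S_j(\nu)=\sum_{i\le j}\nu_i\Big(\frac{c_i}{\tau_j}-1\Big).$$

We seek weights with $S_j(\nu)\le0$ and $|z(\nu)|$ small. For $a\ge0$ define

$$G_j(a)=\min\Big\{\tfrac12|z(\nu)|^2+aS_j(\nu)\ :\ \nu\in[1,1+\eta]^j\Big\}. \tag{3.5}$$

For unit weights, the expression minimized is one half of the functional $\Lambda_\alpha$ of [1, (2.16)], with $\alpha=2a/\tau_j$ and with $J^0$ replaced by $J_*+\tau_j$.

The function $G_j$ is concave and continuous. All minimizers in (3.5) have the same $z(\nu)$, which we denote by $\zeta(a)$. Indeed, the optimality condition gives

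$$\tfrac12|z(\nu)|^2+aS_j(\nu)\ge G_j(a)+\tfrac12|z(\nu)-\zeta(a)|^2\qquad(\nu\in[1,1+\eta]^j). \tag{3.6}$$

By uniqueness and compactness, $\zeta(\cdot)$ is continuous and bounded. Put

$$H_j=\frac1\beta\,\ln\Big(\beta\int_0^\infty e^{\beta G_j(a)}\,da\Big).$$

When $H_j<\infty$, let $\mathbf E$ denote the mean with respect to the probability density on $[0,\infty[$ proportional to $e^{\beta G_j(a)}$. Put $\bar a=\mathbf Ea$ and $\bar\zeta=\mathbf E\zeta(a)$. The *mixed $\alpha$-shifting* rule is

$$\lambda_{j+1}=\tau_j\,\bar\zeta/\bar a\qquad(j_0\le j<T). \tag{3.7}$$

Lemma 3.4 will show that $H_j$ stays finite, so that the rule is well defined.

**Remark 3.1** Exponential weighting of step sizes is familiar from online learning; see van Erven and Koolen [11]. Two further features matter here. First, the costs are divided by $\tau_j$, so that raising $\tau_j$ can only decrease their contribution to $G_j$. Second, the freedom in $\nu$ produces a negative term proportional to the absolute increment of $G_j$. This term absorbs the second-order error, as in the multiplicative weights estimate of Arora, Hazan and Kale [12].

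We use the following inequality of Karlin, Proschan and Barlow [13]. If $a$ has a log-concave density on $[0,\infty[$, then

$$\mathbf Ea^s\le s!\,(\mathbf Ea)^s<\infty\qquad(s=1,2,\dots). \tag{3.8}$$

**Lemma 3.2** *Let $j_0\le j\le T$ and $H_j\le Z^2$. Then there is $\nu^*\in[1,1+\eta]^j$ such that*

$$S_j(\nu^*)\le0,\qquad \tfrac12|z(\nu^*)|^2\le H_j+\ell/\beta . \tag{3.9}$$

*Moreover,*

$$|\bar\zeta|\le4Z,\qquad \mathbf E\exp\frac{|\zeta(a)|+|\bar\zeta|\,a/\bar a}{16Z}\le3 . \tag{3.10}$$

**Proof.** Since $G_j$ is concave and $H_j<\infty$, we have $G_j(a)\to-\infty$ as $a\to\infty$. So $G_j$ attains its maximum $G^*$ at some $a^*$.

The expression in (3.5) is continuous, convex in $\nu$ on a compact convex set, and affine in $a$. By the minimax theorem (Rockafellar [14, Corollary 37.3.2]),

$$G^*=\min\{\tfrac12|z(\nu)|^2\ :\ \nu\in[1,1+\eta]^j,\ S_j(\nu)\le0\}.$$

Let $\nu^*$ attain this minimum. Since $S_j(\nu)\ge-(1+\eta)j\ge-k$ for all $\nu$, we have $G_j(a)\ge G^*-k(a-a^*)$ for $a\ge a^*$. Integration gives $e^{\beta H_j}\ge e^{\beta G^*}/k$, which proves (3.9). In particular, $|z(\nu^*)|\le2Z$ for large $k$.

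Put $X=\beta(G^*-G_j(a))\ge0$ and $Y=a/\bar a$. By (3.8), $\mathbf Ee^{Y/2}\le2$. By concavity,

$$\int_0^\infty e^{\beta(G^*+G_j(a))/2}\,da\le\int_0^\infty e^{\beta G_j((a^*+a)/2)}\,da\le2\int_0^\infty e^{\beta G_j(a)}\,da .$$

This means that $\mathbf Ee^{X/2}\le2$. By Jensen's inequality, $\mathbf EX\le2$.

Substituting $\nu=\nu^*$ in (3.6) gives $|\zeta(a)-z(\nu^*)|^2\le2X/\beta\le2XZ^2$. As $\sqrt{2X}\le1+X/2$, we obtain

$$|\zeta(a)|\le Z\,(3+X/2).$$

Hence $|\bar\zeta|\le4Z$. The exponent in (3.10) is then at most $3/16+X/32+Y/4$. By the Cauchy–Schwarz inequality, the mean in (3.10) is at most $2e^{3/16}<3$. □

**Lemma 3.3** *Let $j_0\le j<T$ and $H_j\le Z^2$. Then*

$$H_{j+1}\le H_j+\tfrac12+O(\eta)+2\Delta_j,\qquad\text{where}\quad \Delta_j=\Big(1-\frac{\tau_j}{\tau_{j+1}}\Big)\max\{0,\bar\zeta^Tw_{j+1}\}.$$

**Proof.** Write $w=w_{j+1}$ and $q=\tau_j/\tau_{j+1}\le1$. From $d_{j+1}\le\tau_{j+1}$ and (3.7),

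$$\frac{c_{j+1}}{\tau_{j+1}}-1\le-\frac{q\,\bar\zeta^Tw}{\bar a}.$$

Put

$$h(a)=\zeta(a)^Tw-q\,\frac a{\bar a}\,\bar\zeta^Tw .$$

Then $\mathbf Eh=(1-q)\bar\zeta^Tw\le\Delta_j$. By (3.10), $\mathbf Ee^{|h|/(16Z)}\le3$.

For each $a$, extend a minimizer in (3.5) by a last weight $\theta=\theta(a)$. Take $\theta=1$ if $h(a)\ge0$, and $\theta=1+\eta$ otherwise. Since $c_i\ge0$, replacing $\tau_j$ by $\tau_{j+1}$ does not increase the old terms of $S_j$. Therefore

$$G_{j+1}(a)\le G_j(a)+\theta h(a)+\tfrac12(1+\eta)^2,$$

and consequently

$$H_{j+1}\le H_j+\tfrac12(1+\eta)^2+\beta^{-1}\ln\mathbf Ee^{\beta\theta h}. \tag{3.11}$$

By the choice of $\theta$,

$$\theta h=\Big(1+\frac\eta2\Big)h-\frac\eta2|h|,\qquad|\theta h|\le2|h| .$$

Apply the inequality $e^s\le1+s+\frac12s^2e^{|s|}$ to $s=\beta\theta h$. By the inequality between the geometric and arithmetic means, its last term is at most

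$$2\beta^2h^2e^{2\beta|h|}\le\frac{\beta\eta}2|h|+\frac{2\beta^3}\eta|h|^3e^{4\beta|h|}.$$

The two terms $\pm\frac{\beta\eta}{2}|h|$ cancel, and we get

$$\mathbf Ee^{\beta\theta h}\le1+2\beta\Delta_j+\frac{2\beta^3}\eta\,\mathbf E\big(|h|^3e^{4\beta|h|}\big).$$

For large $k$ we have $4\beta\le1/(32Z)$. Also $|h|^3\le6(32Z)^3e^{|h|/(32Z)}$. So the last mean is $O(Z^3)$. Since $\beta^2Z^3/\eta=\eta$, substitution in (3.11) completes the proof. □

**Lemma 3.4** *For large $k$ the rule (3.7) is well defined, and*

$$H_j\le\tfrac12Z^2+O(\omega Z^2)\le Z^2\qquad(j_0\le j\le T). \tag{3.12}$$

**Proof.** Taking unit weights in (3.5) and using (3.3), we get $G_{j_0}(a)\le j_0^2/2-a$. Hence

$$H_{j_0}\le\tfrac12j_0^2\le\tfrac12m^2+O(\omega Z^2).$$

Let $j_0<j\le T$, and suppose that $H_i\le Z^2$ for $j_0\le i<j$. We estimate the sum of $\Delta_i$ over these $i$. Only the steps with $\tau_{i+1}>\tau_i$ contribute. Split them into two groups.

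In the first group, $\tau_i<2Z\tau_{j_0}$. By (3.10), $\Delta_i\le4Z\min\{1,\ln(\tau_{i+1}/\tau_i)\}$. Use the first term of the minimum for the last step of the group, and the second term for the others. The group then contributes at most $4Z(1+\ln(2Z))$.

In the second group, $d_{i+1}=\tau_{i+1}>\tau_i\ge2Z\tau_{j_0}$. By (3.4),

$$\lambda_{i+1}^Tw_{i+1}\le d_{i+1}\le4\ell^{-2}|\lambda_{i+1}| .$$

The price is a positive multiple of $\bar\zeta$, so $\bar\zeta^Tw_{i+1}\le16Z\ell^{-2}$. Thus $\Delta_i\le16Z\ell^{-2}\ln(\tau_{i+1}/\tau_i)$. By (3.2), this group contributes at most

$$16Z\ell^{-2}\ln(1/\epsilon)=16Z\ell^{-2}\,m\ln m\le16Z^2/\ell .$$

Summing the estimates of Lemma 3.3 now gives

$$H_j\le\tfrac12m^2+\tfrac12k+O(\omega Z^2).$$

The constant does not depend on $j$, and the right side is at most $Z^2$ for large $k$. The assertion follows by induction. □

### 3.4 Repeating Controls

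Repeating the price $\lambda_i$ reproduces the control $u_i$. Fractional weights are converted into repetitions by a stratified form of Maurey's sampling argument (see Pisier [15]).

**Lemma 3.5** *Let $\mu_1,\dots,\mu_T\ge0$ have an integer sum $s\ge1$. Then there are indices $i_1,\dots,i_s\le T$, not necessarily distinct, such that*

$$\sum_lc_{i_l}\le\sum_i\mu_ic_i,\qquad \Big|\sum_lw_{i_l}-\sum_i\mu_iw_i\Big|\le\sqrt s+2 .$$

**Proof.** Arrange the masses $\mu_i$ in order of increasing $c_i$, and cut them into $s$ consecutive portions of unit mass. Regard each portion as a probability distribution, and draw one index from each, independently.

The sum of the drawn vectors $w_i$ has mean $\sum\mu_iw_i$, and its mean square deviation is at most $s$. Fix an outcome of positive probability with deviation at most $\sqrt s$. Replace the index drawn from the last portion by the index $1$, for which $c_1=0$. This changes the sum of the vectors by at most $2$.

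The cost drawn from each of the other portions is at most the mean cost of the next portion. Adding these inequalities gives the estimate for the costs. □

By Lemmas 3.2 and 3.4, at step $T$ there are weights $\nu^*$ with

$$S_T(\nu^*)\le0,\qquad|z(\nu^*)|\le(1+O(\omega))Z. \tag{3.13}$$

Put $\chi=k/\sum_i\nu_i^*$. Then $1\le\chi\le k/T=1+O(\eta)$. The numbers $\mu_i=\chi\nu_i^*-1$ are nonnegative, and their sum is $k-T$. In the last $k-T$ steps, the feedback repeats the prices whose indices Lemma 3.5 provides for these $\mu_i$.

**Theorem 3.1** *For large $k$ and $0<\epsilon\le1$, the price feedback described above satisfies, on every problem (1.1), (1.2),*

$$J(x_k/k)\le\max\{J^0,J_*+\epsilon\},\qquad|z_k|\le(1+O(\omega))Z .$$

**Proof.** The case $m=k$ was settled in subsection 3.1. Let $m<k$. By Lemma 3.5 and (3.13),

$$\sum_{j\le k}c_j\le\chi\sum_{i\le T}\nu_i^*c_i\le\chi\,\tau_T\sum_{i\le T}\nu_i^*=k\tau_T .$$

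Convexity of $J$ and (3.2) give the first estimate. Next,

$$|z_k|\le\chi|z(\nu^*)|+\sqrt{k-T}+2 .$$

Since $k-T=O(\eta Z^2)$, the second estimate follows from (3.13). □

**Remark 3.2** The feedback uses only the observed values $w_j$ and $J(u_j)$. It needs neither a Lagrange multiplier nor a regularity condition. If $J^0\ge J_*+\epsilon$, it gives $J(x_k/k)\le J^0$, as half-space shifting does.

Unlike the feedbacks of [1], it needs $k$ in advance, and its estimates concern the final ratio only. We count minimizations of the Lagrangian, and make no claim about the arithmetic cost of (3.7).

## 4 The Optimal Guarantee

**Theorem 4.1** *For large $k$, uniformly in $0<\epsilon\le1$,*

$$\rho^0(k,\epsilon)=\Big(1+O\Big(\frac{\ln\ln k}{\ln k}\Big)\Big)\sqrt{k+m^2},$$

*where $m$ is given by (1.6).*

**Proof.** The upper bound follows from Theorem 3.1.

For the lower bound, let a price feedback guarantee $(\epsilon,\rho)$. We may assume $\rho\le Z$, so that $4\rho+12\le16Z$. Let $p$ be the largest integer in $[0,k]$ with $k\epsilon(16Z)^p<1$, or $p=0$ if there is none. Since $\ln(1/\epsilon)\ge m\ln m$, $m\le\min\{k,Z\}$ and $k\le Z^2$, we have

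$$p\ge\frac{m\ln m}{\ln(16Z)}-3 .$$

If $m\ge Z/\ell$, this gives $p\ge m-O(\omega Z)$. If $m<Z/\ell$, the same estimate holds because $p\ge0$. Theorem 2.2 now yields

$$\rho^2\ge k+p^2-p-1\ge Z^2-O(\omega Z^2).\qquad\Box$$

Expressing $\epsilon$ through $m$, we obtain two asymptotics.

**Corollary 4.1** *Let $k\to\infty$.*

*1) The relation $\rho^0(k,\epsilon_k)\sim\sqrt k$ holds if and only if $\ln(1/\epsilon_k)=o(\sqrt k\ln k)$. Thus, exactly in this range, price feedbacks match the discrepancy bound of half-space shifting, including its constant.*

*2) For fixed $C>1$, the infimum of all $\epsilon$ for which a price feedback guarantees $(\epsilon,C\sqrt k)$ equals*

$$\exp\Big(-\Big(\tfrac12\sqrt{C^2-1}+o(1)\Big)\sqrt k\,\ln k\Big).$$

**Example 4.1** Let $\epsilon=k^{-\sqrt k/2}$, so that $m=\sqrt k$. The best discrepancy that a price feedback can guarantee for $x_k/k$ is asymptotically $\sqrt{2/k}$. By Corollary 2.1, a positional feedback cannot do better than order $k^{-1/2}\ln k$. If it must also keep $|z_j|\le\rho$ at the intermediate steps, its optimal order is $k^{-1/4}\sqrt{\ln k}$.

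**Example 4.2** Let $r=1$, and allow no excess over the optimal value. Half-space shifting has $z_jw_{j+1}\le0$, so $|z_j|\le1$ for all $j$. It thus guarantees $(0,1)$.

A price feedback that guarantees $(0,\rho)$ also guarantees $(\epsilon,\rho)$ for every $\epsilon>0$. Theorem 2.2 with $p=k$ then gives $\rho\ge k$. In the worst case, such a feedback is no better than applying a minimizer of $J$ over $M$ at every step.
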